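# RELAXATION ALONE MAKES THE PARALLEL HAUGAZEAU METHOD CONVERGE LINEARLY ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the weights or the relaxation coefficient can improve the rate of Crombez's parallel method for projecting a point onto a nonempty intersection of finitely many closed convex sets in a real Hilbert space. With his coefficient, there are two polyhedra in $\mathbb R^3$ for which the error is asymptotic to $k^{-1/2}$, whatever the weights. With fixed positive weights and a new rule for the coefficient, the same iteration converges linearly whenever the sets are polyhedra. For general sets the rule gives norm convergence. If Lagrange multipliers exist, the error is $O((k\log k)^{-1/2})$, and it is $O(e^{-c\sqrt k})$ if moreover each set is smooth or polyhedral at the solution.

*Math. Subj. Class:* 65K05; 90C25; 47J25; 41A65

*Key words and phrases:* best approximation, parallel projection method, Haugazeau's method, relaxation coefficient, linear convergence.

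## 1 Introduction

Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space $H$, with projections $P_j$ and nonempty intersection $C^*$. Given $v_0\notin C^*$, we want to find $p=P_{C^*}v_0$. Put $S(a,b)=\{z:\langle z-b,b-a\rangle\ge0\}$, and let $P(a,b,c)$ be the projection of $a$ onto $S(a,b)\cap S(b,c)$. Building on Haugazeau [8] and Pierra [12], Crombez [5] studied the iteration

$$x_{k+1}=v_k+\lambda_{k+1}\Big(\sum_{j=1}^r\mu_{k+1}(j)P_jv_k-v_k\Big),\qquad v_{k+1}=P(v_0,v_k,x_{k+1}).\tag{1}$$

It carries no vectors from step to step except $v_0$ and $v_k$. In [5] the weights $\mu_{k+1}(j)$ are placed on the most remote sets, and $\lambda_{k+1}$ has an extrapolated value. Norm convergence holds for many other choices [3], [4]. Can either of these two freedoms change the order of convergence?

The general rate known for this type of iteration is slow. In $\mathbb R^n$ and under linear regularity, Pang [11] proved for Haugazeau's method that the gap $\|p-v_0\|^2-\|v_k-v_0\|^2$ is $O(1/k)$, and hence that $\|v_k-p\|=O(k^{-1/2})$. He also gave an example in which the gap has exact order $1/k$. The bound $O(k^{-1/2})$ has recently been obtained for Halpern iterations under a linear error bound [2]. Dykstra's method converges linearly for polyhedra and, under further conditions, for many curved sets [7], [13], but it stores a correction for each set.

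We show that the weights alone cannot improve the worst-case order of (1), and that the relaxation coefficient alone can. The improvement comes from taking *smaller* coefficients at most steps. One rule, which uses no constants of the problem and no additional projections, gives:

- linear convergence for polyhedra, with no nondegeneracy assumption;
- the error $O(e^{-c\sqrt k})$ if multipliers exist and each set is smooth or polyhedral at $p$;
- the error $O((k\log k)^{-1/2})$ whenever multipliers exist.

The constants depend on the problem, so there is no conflict with the lower bound of [11, §6], where the dimension and the number of sets are large. We do not claim that the last two rates are optimal.

Several ideas have predecessors. Pierra [12] proposed shortening an extrapolated step from time to time, in order to centre the iterates. Davis, Drusvyatskiy and Jiang [6] alternate runs of short gradient steps with one long Polyak step, for functions of fourth-order growth. Acceleration of gradient descent by step sizes alone is the subject of [1]. The use of Hoffman's bound [9] to obtain a linear rate is classical; see [10].

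In section 2 we define the two kinds of step. Section 3 contains the example concerning the weights. In section 4 we prove a contraction property in a finite-dimensional model space, and in section 5 we apply it to a run of steps. Finally, in section 6 we state the rule and derive the rates.

## 2 Short and long steps

The iteration commutes with translations and dilations, so we assume that $v_0=0$ and $\|p\|=1$. For weights $\mu(j)\ge0$ with sum 1, put

$$\phi(v)=\Big(\sum_j\mu(j)\|v-P_jv\|^2\Big)^{1/2},\qquad g(v)=v-\sum_j\mu(j)P_jv .$$

The function $\frac12\phi^2$ is convex, and its gradient $g$ is nonexpansive. We have $\|g(v)\|\le\phi(v)\le\|v-p\|$, and the characterization of projections gives

$$\langle g(v),v-z\rangle\ge\phi(v)^2\qquad(z\in C^*).\tag{2}$$

Thus $g\ne0$ when $\phi>0$. The coefficient used in [5] is $\Lambda=\phi^2/\|g\|^2\ge1$. For $\lambda>0$,

$$S(v,v-\lambda g)=\{z:\langle g,v-z\rangle\ge\lambda\|g\|^2\},\tag{3}$$

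and by (2) this half-space contains $C^*$ if $\lambda\le\Lambda$. A step with $\lambda=0$ leaves $v_k$ unchanged.

All our steps have $0\le\lambda\le\Lambda$. By induction,
$$C^*\subset S(0,v_k)\cap S(v_k,x_{k+1})\subset S(0,v_{k+1}),$$
so (1) is well defined. For $u\in S(0,v)$, both terms on the right of

$$\|u\|^2-\|v\|^2=\|u-v\|^2+2\langle v,u-v\rangle\tag{4}$$

are nonnegative. Hence the *gap* $\Delta_k=1-\|v_k\|^2$ satisfies

$$\|v_k-p\|^2\le\Delta_k,\qquad\|v_{k+1}-v_k\|^2\le\Delta_k-\Delta_{k+1}.\tag{5}$$

Except in section 3, the weights are fixed and positive. If $\phi(v_k)=0$, then $v_k\in C^*$, so $v_k=p$ and we stop. We may assume that this never happens.

For $v\ne0$ put

$$\varepsilon=-\langle g,v\rangle/\|v\|^2,\qquad t=g+\varepsilon v.$$

Thus $t$ is the component of $g$ orthogonal to $v-v_0$. We call a step **long** if $\lambda=\Lambda$, and **short** if $\lambda=\|t\|^2/\|g\|^2$. The short coefficient is the squared sine of the angle between $g$ and $v-v_0$. A superscript $+$ will denote a value after one step.

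We shall use the following optimality criterion. If a point lies on the boundaries of two half-spaces and is a nonnegative combination of their inner normals, then it is the projection of $0$ onto their intersection.

**Lemma 1.** *Let $v$ be an iterate with gap $\Delta\le1/2$. Then $|\varepsilon|\le\sqrt2\,\phi\le\sqrt{2\Delta}$, and:*

(i) *a short step gives $v^+=v-t$, $\ \Delta^+=\Delta-\|t\|^2$ and $(\phi^+)^2\le\phi^2-\|t\|^2$;*

(ii) *a long step gives $\Delta-\Delta^+\ge\min\{\phi^4/(4\|t\|^2),\ \phi/2\}$, the first term being $+\infty$ if $t=0$;*

(iii) $\phi^2\le\|t\|\sqrt\Delta+\phi\Delta$.

**Proof.** The first assertion follows from $\|v\|^2\ge1/2$ and (5).

In (i) we may suppose that $t\neq0$. Since $\langle v,t\rangle=0$ and $\langle g,t\rangle=\|t\|^2=\lambda\|g\|^2$, the point $v-t$ lies on the boundaries of $S(0,v)$ and of (3). It equals $(1-\varepsilon)v+(-g)$ with $\varepsilon\le1$, so it is $v^+$. The formula for $\Delta^+$ follows. As $g$ is nonexpansive,
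$$(\phi^+)^2\le\phi^2-2\langle g,t\rangle+\|t\|^2=\phi^2-\|t\|^2.$$

Now let $u\in S(0,v)$ satisfy $\langle g,v-u\rangle\ge\phi^2$, and put $G=\|u\|^2-\|v\|^2$. By (4),

$$\phi^2\le\langle t,v-u\rangle+\varepsilon\langle v,u-v\rangle\le\|t\|\sqrt G+\phi G .$$

Taking $u=p$ gives (iii). For a long step we may take $u=v^+$. One of the last two terms is then at least $\phi^2/2$, which gives (ii). □

So, once $\Delta\le1/2$, a short step projects the barycentre $\sum\mu(j)P_jv$ onto the hyperplane bounding $S(v_0,v)$.

We say that *multipliers exist* if

**(M)** $\quad v_0-p=n_1+\dots+n_r$, where $n_j$ belongs to the normal cone of $C_j$ at $p$.

This holds for polyhedra, that is, finite intersections of closed half-spaces, by Farkas' lemma. It also holds under linear regularity, and when some point of $C^*$ is interior to every nonpolyhedral $C_j$.

**Lemma 2.** *Under (M) there is a constant $M$ such that $\Delta_k\le M\phi(v_k)$ for all $k$.*

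**Proof.** We have $\langle n_j,v-p\rangle\le\langle n_j,v-P_jv\rangle$. Hence

$$1-\|v\|^2\le2\langle -p,v-p\rangle\le2\sum_j\|n_j\|\,\|v-P_jv\|\le2\Big(\sum_j\frac{\|n_j\|^2}{\mu(j)}\Big)^{1/2}\phi(v).\qquad□$$

## 3 The weights alone do not improve the worst-case rate

**Proposition 1.** *In $\mathbb R^3$, let $v_0=0$ and*

$$C_1=\{\xi:\ \xi_1+\xi_3\ge1,\ \xi_2+\xi_3\ge1\},\qquad C_2=\{\xi:\ \xi_1\le0\}.$$

*Suppose that every step of (1) is long, with arbitrary variable weights for which $\Lambda$ is defined. Then $k\|v_k-p\|^2\to1$.*

**Proof.** Clearly $p=(0,0,1)$. If $v_k$ lies outside only one set $C_j$, then $\Lambda=1/\mu_{k+1}(j)$, so $x_{k+1}=P_jv_k$ for any weights. Put $\eta_0=1$ and $\eta_{n+1}=\eta_n/(1+\eta_n^2)$. We claim that

$$v_{2n+1}=\frac{(\eta_n^2,\ \eta_n,\ 1+\eta_n^2)}{1+2\eta_n^2}\quad(n\ge0),\qquad v_{2n}=\frac{(0,\ \eta_n,\ 1)}{1+\eta_n^2}\quad(n\ge1).$$

Since $v_0\in C_2$, we have $v_1=P_1v_0=(1,1,2)/3$, as claimed.

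The listed point of odd index lies in $C_1\setminus C_2$, so the new half-space is $C_2$. The listed point of even index lies in $C_2$ and violates only the inequality $\xi_1+\xi_3\ge1$. Projecting it onto that half-space increases $\xi_2+\xi_3$, and so produces a point of $C_1$. The new half-space is therefore $\{\xi_1+\xi_3\ge1\}$.

In both cases, the next listed point $u$ lies on the boundary of the new half-space, and so does $p$. Moreover, $u$ is a positive combination of the current point $v$ and the new inner normal, because

$$(0,\eta,1+\eta^2)=(\eta^2,\eta,1+\eta^2)+\eta^2(-1,0,0),$$
$$(\eta^2,\eta,1+\eta^2)=(0,\eta,1)+\eta^2(1,0,1).$$

Each listed point satisfies $\langle u,u-p\rangle=0$. Thus $u-p$ is orthogonal to $u$ and to the new normal, and hence to $v$. Since also $\langle v,v-p\rangle=0$, the point $u$ lies on the boundary of $S(0,v)$. The optimality criterion proves the claim.

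Finally, $\eta_{n+1}^{-2}=\eta_n^{-2}+2+\eta_n^2$, so $\eta_n^2\sim1/(2n)$. For $k=2n$ and $k=2n+1$ we have $\|v_k-p\|^2=1-\langle v_k,p\rangle\sim\eta_n^2$. □

## 4 A contraction in a finite-dimensional model space

Let $Y$ be a finite-dimensional Euclidean space, $K\subset Y$ a polyhedral cone, and $A:H\to Y$ a linear map with $\|A\|\le1$. The cone $K'=K+AH$ is again polyhedral. Writing $d$ for distance, put

$$R(y)=y-P_Ky,\qquad T(y)=A^*R(y),\qquad e(y)=\big(d(y,K)^2-d(y,K')^2\big)^{1/2}.$$

We use Hoffman's bound [9] in the following form. For a solvable finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the norm of the violation at that point. The constant does not depend on the right-hand sides.

**Lemma 3.** *The function $e$ is positively homogeneous and 1-Lipschitz, and $\|T(y)\|\le e(y)\le d(y,K)$. There is $q\in(0,1)$ such that*

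$$e\big(y-hAT(y)\big)\le q\,e(y)\qquad(y\in Y,\ \tfrac12\le h\le\tfrac32).$$

**Proof.** Homogeneity and the inequality $e\le d(\cdot,K)$ are clear. Put $R'(y)=y-P_{K'}y$. The function $\frac12d(\cdot,K)^2$ has the nonexpansive gradient $R$, and $\frac12d(\cdot,K')^2$ is convex with gradient $R'$. Therefore

$$e(y+b)^2\le e(y)^2+2\langle R(y)-R'(y),b\rangle+\|b\|^2\qquad(b\in Y).\tag{6}$$

The choice $b=R'(y)-R(y)$ shows that $\|R(y)-R'(y)\|\le e(y)$. Inserting this in (6) gives $e(y+b)\le e(y)+\|b\|$.

Since $K'$ contains the subspace $AH$, we have $A^*R'(y)=0$. Hence $T=A^*(R-R')$ and $\|T\|\le e$. Taking $b=-hAT(y)$ in (6), we get

$$e\big(y-hAT(y)\big)^2\le e(y)^2-h(2-h)\|T(y)\|^2\le e(y)^2-\tfrac34\|T(y)\|^2.$$

It remains to bound $e$ by a constant multiple of $\|T\|$. The system

$$u\in K,\qquad u-l=P_{K'}y,$$

in the unknowns $(l,u)\in AH\times Y$, is solvable. The pair $(0,P_Ky)$ violates only the equation, and does so by $\|R(y)-R'(y)\|\le e(y)$. By Hoffman's bound, and because $AH$ is finite-dimensional, there is a solution with $l=Ax$ and $\|x\|\le\kappa e(y)$, where $\kappa$ is independent of $y$.

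For this solution $y+Ax-u=R'(y)$. By convexity,

$$d(y,K')^2\ge d(y+Ax,K)^2\ge d(y,K)^2+2\langle T(y),x\rangle .$$

Thus $e(y)^2\le2\kappa e(y)\|T(y)\|$, so $e(y)\le2\kappa\|T(y)\|$. □

We now connect this space with the sets $C_j$. Call $C_j$ *polyhedral at $p$* if it coincides with a polyhedron near $p$; this includes the case where $p$ is an interior point. Call $C_j$ *smooth at $p$* if $p$ is a boundary point and the signed distance
$$\sigma_j(v)=d(v,C_j)-d(v,H\setminus C_j)$$
has a Lipschitz gradient near $p$. Balls are smooth at their boundary points, and so are convex bodies in $\mathbb R^n$ with $C^2$ boundary.

Suppose that each $C_j$ is of one of these two kinds.

- If $C_j$ is polyhedral at $p$, let $Y_j$ be the span of its normal cone at $p$. Let $K_j$ be the intersection of its tangent cone with $Y_j$, and put $\Sigma_j(v)=P_{Y_j}(v-p)$.
- Otherwise, put $Y_j=\mathbb R$, $K_j=(-\infty,0]$ and $\Sigma_j=\sigma_j$.

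In both cases $\Sigma_j$ is 1-Lipschitz, and $d(v,C_j)=d(\Sigma_j(v),K_j)$ near $p$.

As in [12], give $Y=\prod Y_j$ the inner product $\sum\mu(j)\langle y_j,y_j'\rangle$. Put $K=\prod K_j$ and $\Sigma=(\Sigma_j)_j$. Near $p$, the derivative $\Sigma'$ is Lipschitz with $\|\Sigma'\|\le1$, and

$$\phi(v)=d(\Sigma(v),K),\qquad g(v)=\Sigma'(v)^*R(\Sigma(v)).\tag{7}$$

We shall apply Lemma 3 to $A=B\Pi$, where $B=\Sigma'(p)$ and $\Pi$ is the orthogonal projector onto $p^\perp$. Then $T=\Pi B^*R$ and $AT=BT$.

## 5 The effect of one cycle

A **cycle** is a run of $N\ge0$ short steps followed by one long step. From now on, $c$ and $\kappa$ denote positive constants that depend only on the problem and the weights. They may change from line to line.

**Theorem 1.** *Assume (M), and let each $C_j$ be smooth or polyhedral at $p$. There are $\delta,c,\omega\in(0,1)$ and $\kappa\ge1$ with the following property. If a cycle with $N$ short steps starts at $v_k$, with $\Delta_k\le\delta$, and if $l=k+N$, then*

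(i) $\Delta_{l+1}\le\max\{(1-c)\Delta_k,\ \omega^N\}$;

(ii) $\Delta_{l+1}\le\max\{\kappa\Delta_k^2,\ \omega^N\}$ *if all the $C_j$ are polyhedral at $p$.*

**Proof.** By (5), for small $\delta$ the whole cycle lies in a ball about $p$ on which (7) holds. At an iterate $v$ of the cycle write $y=\Sigma(v)$, $e=e(y)$ and $T=T(y)$. Note that $e\le\phi\le1$.

The orthogonal projector onto $v^\perp$ differs from $\Pi$, in norm, by the sine of the angle between $v$ and $p$. This sine is at most $\|v-p\|\le\sqrt\Delta$. Also $\|\Sigma'(v)-B\|\le\kappa\sqrt\Delta$ and $\|R(y)\|=\phi$. So (7) gives

$$\|t-T\|\le\kappa\phi\sqrt\Delta .\tag{8}$$

By Lemma 1(iii) and $\|T\|\le e$, it follows that $\phi^2\le e\sqrt\Delta+\kappa\phi\Delta$. Hence

$$\phi^2\le2e\sqrt\Delta+\kappa\Delta^2 .\tag{9}$$

Consequently, for each $\tau>0$ there is $\kappa_\tau$ such that

$$\phi\sqrt\Delta\le\sqrt{2e\Delta^{3/2}}+\kappa\Delta^{3/2}\le\tau e+\kappa_\tau\Delta^{3/2}.\tag{10}$$

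Together with (8), this gives

$$\|t\|\le2e+\kappa\Delta^{3/2}.\tag{11}$$

Put $q_1=(1+q)/2$, with $q$ from Lemma 3.

*Proof of (i).* The segment from $v$ to $v-t$ lies within distance $\sqrt\Delta$ of $p$. So a short step gives $\|y^+-y+Bt\|\le\kappa\|t\|\sqrt\Delta$. By (8) and $\|t\|\le\phi$,

$$\|y^+-(y-AT)\|\le\kappa\phi\sqrt\Delta.$$

Lemma 3 and (10), with $\tau$ small, now yield $e^+\le q_1e+\kappa\Delta^{3/2}$. As the gaps do not increase, at $v_l$ we have

$$e_l\le q_1^N+\kappa\Delta_k^{3/2}.$$

If $\Delta_k\le q_1^{2N/3}$ or $\Delta_l\le\Delta_k/2$, then (i) holds. Otherwise (11) gives $\|t(v_l)\|\le\kappa\Delta_k^{3/2}$, and Lemma 2 gives $\phi(v_l)\ge\Delta_k/(2M)$. By Lemma 1(ii), the long step then reduces the gap by at least $c\Delta_k$. This proves (i).

*Proof of (ii).* Put $w=v-p$ and $a=-\langle g,p\rangle$. In the polyhedral case $y=Bw$ and $g=B^*R(y)$ exactly. Since $K$ is a cone, $\langle R(y),y\rangle=\|R(y)\|^2$. Therefore

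$$g=T-ap,\qquad\langle g,w\rangle=\phi^2 .\tag{12}$$

It follows that $\varepsilon(1-\Delta)=-\langle g,v\rangle=a-\phi^2$. By Lemma 1 and (9),

$$|a-\varepsilon|=|\phi^2-\varepsilon\Delta|\le2\phi^2+\Delta^2\le\kappa(e\sqrt\Delta+\Delta^2).$$

A short step gives $w^+=(1-\varepsilon)w-T+(a-\varepsilon)p$. Hence

$$y^+=(1-\varepsilon)(y-hAT)+(a-\varepsilon)Bp,\qquad h=1/(1-\varepsilon).$$

The factor $1-\varepsilon$ is handled by the homogeneity of $e$, which is the source of the improvement over (i). For small $\delta$, Lemma 3 and $|\varepsilon|\le\sqrt{2\Delta}$ give

$$e^+\le(1-\varepsilon)qe+|a-\varepsilon|\le q_1e+\kappa_1\Delta^2,$$

with a fixed constant $\kappa_1>0$. By Lemma 1(i), (11) and $e\le1$, there is also a fixed $\kappa_2$ such that

$$(\Delta^+)^2\ge\Delta^2-2\Delta\|t\|^2\ge\Delta^2-\kappa_2\Delta(e+\Delta^2).$$

Put $q_2=(1+q_1)/2$ and $\beta=2\kappa_1/(1-q_2)$. Take $\delta$ so small that $\beta\kappa_2\delta\le\min\{q_2-q_1,\kappa_1\}$. Then

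$$e^+-\beta(\Delta^+)^2\le(q_1+\beta\kappa_2\Delta)e-(\beta-\kappa_1-\beta\kappa_2\Delta)\Delta^2\le q_2(e-\beta\Delta^2).$$

After the $N$ short steps we therefore have

$$e_l\le\beta\Delta_l^2+q_2^N.$$

If $\Delta_l^2\le q_2^N$, then (ii) holds with any $\omega\ge\sqrt{q_2}$. Suppose not, and consider the long step from $v=v_l$. There $\|T\|\le(\beta+1)\Delta_l^2$. The number
$$s=-\langle p,w\rangle=\tfrac12(\Delta_l+\|w\|^2)$$
lies in $(0,\Delta_l]$. By (12) and Lemma 2,

$$as=\phi^2-\langle T,w\rangle\ge\frac{\Delta_l^2}{M^2}-(\beta+1)\Delta_l^{5/2}\ge\frac{\Delta_l^2}{2M^2}$$

for small $\delta$. Hence $a\ge\Delta_l/(2M^2)>0$.

By (3) and (12), the new half-space is $\{z:\langle g,z\rangle\le-a\}$. So $\|v_{l+1}\|\ge a/\|g\|$. Since $\|g\|^2=a^2+\|T\|^2$, we conclude that

$$\Delta_{l+1}\le\frac{\|T\|^2}{a^2}\le4M^4(\beta+1)^2\Delta_l^2\le\kappa\Delta_k^2.\qquad□$$

## 6 Convergence of the sequence $\{v_k\}$ to $P_{C^*}v_0$

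Theorem 1(ii) calls for a few very long cycles, and Theorem 1(i) for many cycles of moderate length. For general sets we shall end a cycle by a test. The following procedure does all three, so the type of the sets need not be known.

**Procedure (R)**

Begin with a long step. Then, for $m=1,2,\dots$, carry out *stage* $m$, which has three parts.

(a) Perform cycles of the following kind until this part has used at least $4^m$ steps. Let $\psi$ be the least value of $\phi$ at all iterates up to and including the start of the cycle. The $n$-th step of the cycle, taken from a point $v$, is long if $n=2^m$ or if

$$n\,m\,\psi^2\,\|t(v)\|^2\le3\,\phi(v)^4.\tag{13}$$

Otherwise it is short.

(b) Perform $2^m$ cycles of $2^m$ steps each.

(c) Perform two cycles of $4^m$ steps each.

The procedure is invariant under dilations, so it does not depend on our normalization. Besides $v_0$ and $v_k$, it stores only scalars. Stage $m$ has at most $5\cdot4^m$ steps. Thus the index $k_m$ at which it ends satisfies $k_m\le7\cdot4^m$.

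**Lemma 4.** *Under procedure (R), $\Delta_k\to0$.*

**Proof.** By (3), a long step has length at least $\phi^2/\|g\|\ge\phi$. So (5) shows that $\phi(v_k)\to0$ along the infinitely many indices at which a long step is taken. Let $z$ be a weak cluster point of this bounded subsequence. As $\phi^2$ is convex and continuous, $\phi(z)=0$, that is, $z\in C^*$. Hence $1\le\|z\|\le\lim\|v_k\|\le1$. □

**Lemma 5.** *Assume (M). For all large $m$:*

(i) $\Delta_{k_m}\le\kappa/(m4^m)$;

(ii) $\Delta_{k_m}\le\exp(-c2^m)$ *if each $C_j$ is smooth or polyhedral at $p$;*

(iii) $\Delta_{k_m}\le\exp(-c4^m)$ *if each $C_j$ is polyhedral at $p$.*

**Proof.** By Lemma 4, Lemma 1 applies throughout stage $m$ for large $m$. So does Theorem 1 in cases (ii) and (iii).

(i) We may assume that the gap is at least $8^{-m}$ at the end of part (a), since $8^{-m}\le1/(m4^m)$. By Lemma 2, all values of $\phi$ up to that moment lie in $[8^{-m}/M,\,1]$.

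Consider first a cycle of part (a) with the full $2^m$ steps. Let $\phi_n$ and $t_n$ be the values at the start of its $n$-th step. For $n<2^m$ the test (13) has failed, so Lemma 1(i) gives

$$\frac1{\phi_{n+1}^2}-\frac1{\phi_n^2}\ge\frac{\|t_n\|^2}{\phi_n^4}>\frac{3}{nm\psi^2}.$$

Summing over $n$, we obtain $\phi_{2^m}^{-2}>3(\log2)/\psi^2>2/\psi^2$. Such a cycle therefore at least halves $\psi^2$, and there are only $O(m)$ of them.

Any other cycle ends at a step $n$ at which (13) holds. Let $\Delta$ be the gap just before that step. By Lemma 2 and the monotonicity of the gaps, both $\phi$ and $\psi$ are at least $\Delta/M$. Lemma 1(ii) gives
$$\Delta-\Delta^+\ge\min\{nm\psi^2/12,\ \phi/2\}\ge c\min\{nm\Delta^2,\ \Delta\},$$
and hence

$$\frac1{\Delta^+}-\frac1\Delta\ge c\min\Big\{nm,\ \frac1\Delta\Big\}.$$

If the minimum is $1/\Delta$, the reciprocal of the gap is multiplied by at least $1+c$. This too happens only $O(m)$ times.

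These two exceptional kinds of cycle use $O(m2^m)$ steps in all. For large $m$, the remaining cycles of part (a) therefore use at least $4^m/2$ steps. Each of them increases $1/\Delta$ by at least $cm$ times its number of steps. So $1/\Delta\ge cm4^m/2$ at the end of part (a), which proves (i).

(ii) Applying Theorem 1(i) to the cycles of part (b), we get

$$\Delta_{k_m}\le\max\{(1-c)^{2^m},\ \omega^{2^m-1}\}.$$

(iii) Let $\kappa$ and $\omega$ be as in Theorem 1, and put $z_m=\kappa\Delta_{k_m}$. There is $m_0$ such that $z_{m_0}<1$, Theorem 1 applies after stage $m_0$, and $\kappa\omega^{4^m-1}\le\omega^{4^m/2}$ for $m>m_0$. Applying Theorem 1(ii) to the two cycles of part (c) gives

$$z_m\le\max\{z_{m-1}^4,\ \omega^{4^m/2}\}\qquad(m>m_0).$$

Choose $\theta\in[\sqrt\omega,1)$ with $z_{m_0}\le\theta^{4^{m_0}}$. By induction, $z_m\le\theta^{4^m}$ for all $m\ge m_0$. □

If $k_m\le k<k_{m+1}$, then $4^m>k/28$, and $\|v_k-p\|^2\le\Delta_{k_m}$ by (5). When all the sets are polyhedral at $p$, condition (M) holds by Farkas' lemma. Lemmas 4 and 5 thus give the following result.

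**Theorem 2.** *Let $C_1,\dots,C_r$ be closed convex sets in a real Hilbert space, with nonempty intersection $C^*$. Let $v_0\notin C^*$ and $p=P_{C^*}v_0$. Fix positive weights $\mu(j)$ with sum 1, and construct*

$$x_{k+1}=v_k-\lambda_{k+1}g_k,\qquad v_{k+1}=P(v_0,v_k,x_{k+1}),$$

*where $g_k=v_k-\sum_j\mu(j)P_jv_k$. According as procedure (R) prescribes a long or a short step, take*

$$\lambda_{k+1}=\frac{\sum_j\mu(j)\|v_k-P_jv_k\|^2}{\|g_k\|^2}\qquad\text{or}\qquad\lambda_{k+1}=1-\frac{\langle g_k,v_k-v_0\rangle^2}{\|g_k\|^2\|v_k-v_0\|^2}.$$

*Then either the iteration stops at $p$, or $\{v_k\}$ is norm convergent to $p$. In the second case:*

(i) *if (M) holds, then $\|v_k-p\|=O\big((k\log k)^{-1/2}\big)$;*

(ii) *if (M) holds and each $C_j$ is smooth or polyhedral at $p$, then $\|v_k-p\|=O(e^{-c\sqrt k})$ for some $c>0$;*

(iii) *if each $C_j$ is polyhedral at $p$, in particular if all the $C_j$ are polyhedra, then $\|v_k-p\|=O(e^{-ck})$ for some $c>0$.* □
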